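# Limited depth bandits with underestimated smoothness: HOO tolerates three levels of error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wrong the smoothness constant given to hierarchical optimistic optimization (HOO), or to its limited depth variant LD-HOO, is allowed to be. Existing guarantees need the bonus $\nu_1\rho^h$ to cover the variation of the payoff at depth $h$. We show that the usual regret rate holds in probability when $\nu_1$ is too small by a factor $\rho^{-3}$, that is, by three levels of the tree. An error larger by an absolute constant can cause linear regret, whatever the exploration constant. Without any smoothness assumption, LD-HOO is guaranteed logarithmic regret in probability against its best leaf exactly when its depth limit is at most four. We also determine the worst-case exponents of the expected regret when the horizon is known: about $0.347$ at depth three and $0.896$ at depth four.

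## 1 Introduction

Hierarchical optimistic optimization (HOO) [6] is a standard algorithm for bandits with continuous actions, and a component of several Monte Carlo planners [16,17,19]. It arranges the actions in a binary tree of cells. The score of a cell at depth $h$ is its average reward, plus a confidence radius, plus a term $\nu_1\rho^h$ that should cover the variation of the mean payoff in the cell. Quinteiro, Melo and Santos [19] proposed LD-HOO, which stops the tree at a depth $H$, and showed that it keeps the regret bound of HOO.

The constant $\nu_1$ is seldom known. The experiment in [19], for example, uses $\nu_1=1$ and $\rho=1/4$ on $f(x)=\frac12(\sin 13x\,\sin 27x+1)$. On the optimal cell $[3/4,1]$ this function varies by more than $0.47$, while the bonus is $1/16$. One may hope that the depth limit makes such errors harmless. It leaves only $2^H$ arms, and a finite-armed bandit needs no smoothness. Does the depth limit protect LD-HOO from a wrong smoothness constant? If not, how wrong may the constant be?

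Several works handle unknown smoothness by changing the algorithm. Some estimate it from data [7,12], and others adapt to it for the simple regret [5,10]. For the cumulative regret, adapting to an unknown exponent has a polynomial cost [11,15]. The analyses of HOO and its relatives [4,6,19] assume that the bonus covers the variation, and Grill et al. [10] observe experimentally that HOO can get stuck otherwise. The lower bounds for UCT [8,18] concern a different bonus, and describe a long transient rather than a permanent failure.

The idea closest to ours is to treat a subtree, or any bandit algorithm, as a single arm, and to widen its confidence radius by its internal regret. Coquelin and Munos [8] enlarge the radius with the height of the node, and [1,9] combine general algorithms in this way. We compute how much internal regret the *unmodified* radius absorbs.

This paper contributes a scalar recursion that describes this quantity exactly. The recursion shows that HOO and LD-HOO tolerate an error of three levels (Theorem 1) and, up to an absolute constant, no more (Theorem 2). It identifies four as the largest depth limit that needs no smoothness (Theorem 3). It also gives the exact exponents of the expected regret when the horizon is known (Theorem 4). To our knowledge, these thresholds and exponents are new.

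## 2 Background

This section fixes the decision problem and the algorithm.

### 2.1 The continuous-armed bandit problem

In round $t$ the agent plays $X_t\in\mathcal X$ and receives $Y_t\in[0,1]$, whose mean given $X_t$ and the past is $f(X_t)$. With $f^*=\sup f$, the cumulative pseudo-regret is

$$R_n=\sum_{t=1}^n\big(f^*-f(X_t)\big).$$

Each node $v$ of an infinite binary tree has a nonempty cell $\mathcal X_v$. The root has depth $0$ and cell $\mathcal X$. The cells of two siblings partition the cell of their parent.

### 2.2 LD-HOO and its two clocks

The parameters are $\nu_1\ge0$, $\rho\in(0,1)$, a depth limit $1\le H\le\infty$ and an exploration constant $c\ge2$. We write $\delta_h=\nu_1\rho^h$, with $\rho^\infty=0$.

Each round follows a path from the root. Let $T_v(t)$ be the number of rounds before $t$ whose path passed through $v$, and let $\hat\mu_v(t)$ be their average reward. This is the counting convention of [6] and of the proofs in [19]. For a node of depth $h$, set

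$$I_v(t)=\hat\mu_v(t)+\sqrt{L_t/T_v(t)},\qquad u_v(t)=I_v(t)+\delta_h,\qquad b_v(t)=\min\Big\{u_v(t),\max_{w\text{ child of }v}b_w(t)\Big\}.$$

At depth $H$ we set $b_v=u_v$. All three values are $+\infty$ at an unvisited node.

The algorithm descends to the child with the larger $b$-value, breaking ties arbitrarily, until it reaches an unvisited node or depth $H$. It then plays an arbitrary action in that cell. In particular, at most one round ends at any node of depth less than $H$.

We consider two choices of $L_t$.

- The *running clock* is $L_t=c\log t$. For $c=2$ it gives LD-HOO, and HOO when $H=\infty$.
- The *fixed clock* is $L_t=c\log n$, for a known horizon $n$. For $c=2$ and a particular $H$ it gives truncated HOO (T-HOO) [6].

Statements that name no clock hold for both.

## 3 LD-HOO with an Underestimated Smoothness Constant

We distinguish the constant $\nu_1$ given to the algorithm from the constant $\nu$ of the problem. The following assumptions are those of [10].

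**Assumption 1.** There is a maximizer $x^*$ such that, for every $h$, $f\ge f^*-\nu\rho^h$ on the cell of depth $h$ containing $x^*$.

**Assumption 2.** Let $\mathcal I_h$ be the set of nodes $v$ of depth $h$ with $\sup_{\mathcal X_v}f\ge f^*-2\nu\rho^h$. There are $C_0$ and $d\ge0$ such that $|\mathcal I_h|\le C_0\rho^{-dh}$ for all $h$.

Both follow from the metric assumptions of [19], with $\nu$ in place of $\nu_1$ and any $d$ above the near-optimality dimension. The guarantee in [19] is for $\nu=\nu_1$. We say that $\nu_1$ is *wrong by at most $k$ levels* if $\nu_1\le\nu\le\rho^{-k}\nu_1$.

Our results depend on the map

$$F(a)=\max_{0\le z\le1}\varphi(a,z),\qquad \varphi(a,z)=\frac{a+z-(1-a)z^2}{\sqrt{1+z^2}}=\frac{1+z}{\sqrt{1+z^2}}-(1-a)\sqrt{1+z^2}.\tag{1}$$

It has the following meaning. Suppose that the average reward of a node falls short of a target by at most $a$ confidence radii. Its sibling is played only while its index is competitive, and this limits the reward lost in the sibling. If the sibling has $z^2$ times as many visits, the parent falls short by at most $\varphi(a,z)$ of its own radii. An index stays optimistic as long as this number is at most $1$.

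Starting from $0$, the iterates of $F$ are approximately

$$0.226,\qquad 0.476,\qquad 0.761,\qquad 1.101.$$

The map $F$ is an increasing bijection of $\mathbb R$, and we let $\eta_k=F^{-k}(1)$. Thus $\eta_0=1$ and

$$\eta_1\approx0.6781,\qquad \eta_2\approx0.4041,\qquad \eta_3\approx0.1614,\qquad \eta_4\approx-0.0587.$$

The proofs use only that $\eta_3>0>\eta_4$, which Lemma 1 verifies.

### 3.1 Regret analysis

Let

$$B_n=n\rho^H+n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}}.$$

The first term is the cost of the depth limit. The second is the rate of correctly tuned HOO.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\nu_1$ is wrong by at most three levels. There is a constant $C$, and for each $\beta>0$ an integer $n_0$, such that*

$$\mathbb P[R_n\le CB_n]\ge1-\beta\qquad\text{for all }n\ge n_0\text{ and all }H\le\infty.$$

*With the running clock and any fixed $H\le\infty$, almost surely $R_n\le CB_n$ for all large $n$.*

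For $\rho=1/4$, the smoothness constant may therefore be underestimated by a factor of $64$. The next result shows that the power $\rho^{-3}$ is sharp.

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. For all $\nu_1>0$, $\rho$, $c$ and $\beta>0$, there is a problem with Bernoulli rewards that satisfies Assumptions 1 and 2 with $\nu=C_*\rho^{-3}\nu_1$ and $d=0$, and there are $\kappa>0$, $H_0$ and $n_0$, such that*

$$\mathbb P[R_n\ge\kappa n]\ge1-\beta\qquad\text{for all }n\ge n_0\text{ and all }H_0\le H\le\infty.$$

We outline the arguments here. Complete proofs of all results are in the appendices.

*Proof sketch.* For Theorem 1, the bonus at depth $h$ covers the variation on the optimal cell at depth $h+3$. We carry this bound up three levels by applying $F$ three times. Since $F^3(0)<1$, the index at depth $h$ is still optimistic, and there is room left for the noise.

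For Theorem 2, we surround the optimal cell by four siblings, at four consecutive depths, whose payoffs make each application of $F$ an equality. Since $F^4(0)>1$, the index of their common ancestor falls below the payoff of a slightly suboptimal region, which then takes almost all rounds. Increasing $c$ multiplies the visit counts inside this ancestor by a common factor and leaves the indices unchanged.

### 3.2 The critical depth limit

We now drop Assumptions 1 and 2. Suppose that each node $v$ of depth $H<\infty$ always plays the same action, of mean $\mu_v$. Let $\mu^*=\max_v\mu_v$. The regret against the best leaf is $\bar R_n=n\mu^*-\sum_{t\le n}f(X_t)$.

**Theorem 3.** *Let $\beta>0$.*

*(a) If $H\le4$, then for every $f$, $\nu_1\ge0$ and $\rho$ there is $n_0$ such that, for each $n$, with probability at least $1-\beta$,*

$$\bar R_n\le n_0+\sum_{v:\,\mu_v<\mu^*}\frac{4c\log n}{\mu^*-\mu_v}.$$

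*(b) If $H\ge5$ and $\nu_1\rho^{H-4}$ is below a positive constant depending only on $\beta$ and $c$, there are a problem and $\kappa>0$ such that $\mathbb P[\bar R_n\ge\kappa n]\ge1-\beta$ for all large $n$.*

For $c=2$, the logarithmic term in (a) is the classical bound for UCB1 run on the leaves [3].

The problem in (b) is explicit. For $H=5$, the best leaf has mean $1/2$. The five subtrees branching off its path have $1,2,4,8$ and $16$ leaves. Their gaps are a small multiple of, approximately, $1.206$, $1.092$, $0.959$, $0.790$ and $0.029$.

### 3.3 Comparison with T-HOO

The two clocks satisfy the same theorems in probability, but they differ in expectation. Let

$$\alpha_k=1-2c\eta_k^2.$$

For $c=2$ we have $\alpha_1<0$, $\alpha_2\approx0.347$ and $\alpha_3\approx0.896$.

**Theorem 4.** *Use the fixed clock, and let $k\in\{1,2,3\}$ and $\gamma>0$.*

*(a) If Assumptions 1 and 2 hold and $\nu_1$ is wrong by at most $k$ levels, then $\mathbb E[R_n]\le O(B_n)+n^{\alpha_k+o(1)}$, uniformly in $H$.*

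*(b) There is $C_\gamma$, independent of $\nu_1>0$ and $\rho$, such that some problem with $\nu=C_\gamma\rho^{-(k-1)}\nu_1$ and $d=0$ has $\mathbb E[R_n]\ge n^{\alpha_k-\gamma}$ for all large $n$ and $H$.*

*(c) In the setting of Section 3.2 with $H=k+1$, every problem has $\mathbb E[\bar R_n]\le O(\log n)+n^{\alpha_k+o(1)}$. If $\nu_1$ is small enough, some problem has $\mathbb E[\bar R_n]\ge n^{\alpha_k-\gamma}$ for all large $n$.*

When $\rho\le1/C_\gamma$, the problem in (b) is covered by (a), so the exponent in (a) cannot be lowered. Since $\alpha_2<1/2$, an error of two levels does not change the expected regret rate. The same holds for three levels once $c\ge10$.

The running clock has no such guarantee. As in other anytime bandit algorithms [2,20], a little bad luck at the start has lasting effects.

**Proposition 1.** *Use the running clock, with $\nu_1\rho\le1/20$. There is a problem satisfying Assumption 1 with $\nu=0.4/\rho$ on which $\mathbb E[R_n]\ge n/(\log n)^{O(1)}$ for every $H\ge2$. On this problem $\bar R_n=R_n$.*

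For example, take $c=2$, $\rho=1/4$ and $\nu_1=1/5$. The error is then less than two levels, and Assumption 2 holds with $d=1/2$. For $H\ge\frac15\log_2n$, the expected regret is $n^{3/5+o(1)}$ or less with the fixed clock, and $n^{1-o(1)}$ with the running clock. Table 1 collects the results that assume no smoothness.

**Table 1.** Worst-case growth of $\bar R_n$ for $c=2$. Each exponent is a supremum over $\nu_1$ and over problems that do not depend on $n$, rounded to three decimals.

| | $H=2$ | $H=3$ | $H=4$ | $H\ge5$ |
|---|---|---|---|---|
| Order in probability, either clock | $\log n$ | $\log n$ | $\log n$ | $n$ |
| Exponent in expectation, fixed clock | $0$ | $0.347$ | $0.896$ | $1$ |
| Exponent in expectation, running clock | $1$ | $1$ | $1$ | $1$ |

## 4 Conclusion

The confidence radius of HOO is designed to absorb noise. We showed that it also absorbs the internal regret of three levels of the tree, and not of four. This determines how far the smoothness constant may be underestimated, and which depth limits make it unnecessary.

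Our results are asymptotic. The burn-in $n_0$ given by the proofs is very large, especially for the running clock, and we have not computed $C_*$. The results are also worst-case. The test function of [19] needs $\nu$ of roughly $220$, between three and four levels above the value used there, so they do not decide that example. It would be interesting to know whether quadratic decay around the maximizer permits a larger error.

## A Proof of the Upper Bounds

### A.1 Auxiliary results

We begin with the properties of the map (1).

**Lemma 1.** *The difference quotients of $F$ lie in $[1,\sqrt2]$. For $a\in[0,1]$ we have $F(a)\ge\sqrt2a$, and $\varphi(a,z)\le F(a)$ for all $z\ge0$. For $a\in[0,1)$ the maximum in (1) is attained in $(0,1)$. Finally, $F^3(0)<1<F^4(0)$.*

*Proof.* We have $\partial_a\varphi=\sqrt{1+z^2}$ and $\varphi(a,1)=\sqrt2a$. The sign of $\partial_z\varphi$ is that of $1-z-(1-a)z(1+z^2)$. This gives all claims but the last.

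On $[0,1]$ we have $\sqrt{1+z^2}\ge1+0.4z^2$. So for $0\le a\le a'\le1$, the inequality $F(a)\le a'$ holds if $(1-a+0.4a')z^2-z+a'-a\ge0$ for all $z$. It therefore holds if

$$4(a'-a)(1-a+0.4a')\ge1.$$

The pairs $(0,0.23)$, $(0.23,0.49)$ and $(0.49,0.8)$ pass this test, so $F^3(0)\le0.8$.

In the other direction, $F(a)\ge\varphi(a,\frac12)=(5a+1)/\sqrt{20}$. The first four iterates thus exceed $0.22$, $0.46$, $0.73$ and $1.03$. ∎

The next lemma shows that the descendants of a node never pull its $b$-value below its own index.

**Lemma 2.** *Every node $p$ satisfies $b_p(t)\ge I_p(t)$. Hence, if round $t$ passes through a node $w$ of depth $h$ with sibling $v$, then*

$$I_w(t)+\delta_h\ge b_w(t)\ge b_v(t)\ge I_v(t).\tag{2}$$

*Proof.* We use induction from the bottom of the visited tree. The claim is clear if $p$ is unvisited, has depth $H$, or has an unvisited child. Otherwise $t\ge4$, so $L_t\ge1$. Let $v,w$ be the children of $p$. It suffices to show that $I_p\le J:=\max\{I_v,I_w\}$.

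Since $T_p=T_v+T_w+1$,

$$T_pI_p\le1+(T_p-1)J-\sqrt{L_t}\Big(\sqrt{T_v}+\sqrt{T_w}-\sqrt{T_v+T_w+1}\Big).$$

Let $m=\min\{T_v,T_w\}$. The bracket increases in both counts, so it is at least $2\sqrt m-\sqrt{3m}\ge\sqrt m/4$. Also $J\ge1/\sqrt m$. As $1/\sqrt m+\sqrt m/4\ge1$, we get $T_pI_p\le T_pJ$. ∎

We say that $v$ is *$(\mu,a)$-safe* at round $t$ if its shortfall $S_v(t)=T_v(t)(\mu-\hat\mu_v(t))$ is at most $a\sqrt{L_tT_v(t)}$. Unvisited nodes have shortfall $0$. For a visited node, safety means that

$$I_v(t)\ge\mu+(1-a)\sqrt{L_t/T_v(t)}.$$

Safety is preserved when $\mu$ decreases or $a$ increases. The following lemma is the main step, and is used for both the upper and the lower bounds.

**Lemma 3.** *Let $v,w$ be the children of $p$, let $\mu\le1$ and $a\in[0,1]$, and let $v$ be $(\mu,a)$-safe at round $t$. Suppose that one of the following holds.*

*(i) The node $w$ is also $(\mu,a)$-safe at round $t$.*

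*(ii) The last round $s<t$ through $w$ has $T_v(s),T_w(s)\ge1$ and $I_w(s)\ge\mu+(1-a)\sqrt{L_s/T_v(s)}$.*

*Then $p$ is $(\mu,F(a)+2/\sqrt{L_t})$-safe at round $t$.*

*Proof.* We may assume $T_p(t)\ge1$. Each round adds at most $1$ to a shortfall, so $S_p\le1+S_v+S_w$. In case (i) this is at most $1+\sqrt2a\sqrt{L_tT_p}$, and $\sqrt2a\le F(a)$.

In case (ii), let $P=\sqrt{T_v(t)}$ and $Q=\sqrt{T_w(s)}$. Since $T_v(s)\le P^2$,

$$S_w(s)\le\sqrt{L_s}\,\big(Q-(1-a)Q^2/P\big).$$

Now $S_w(t)\le1+S_w(s)$ and $L_s\le L_t$. Treating separately the two signs of the bracket, we obtain

$$S_p(t)\le2+\sqrt{L_t}\,\max\Big\{aP,\ \varphi(a,Q/P)\sqrt{P^2+Q^2}\Big\}\le2+F(a)\sqrt{L_tT_p(t)}.$$

In both cases the claim follows from $2\le2\sqrt{T_p(t)}$. ∎

We control the noise by a standard peeling argument. Let $Z_v(t)$ be the sum of $f(X_s)-Y_s$ over the rounds $s<t$ through $v$. We say that $v$ is *$\eta$-accurate* at round $t$ if $|Z_v(t)|\le\eta\sqrt{L_tT_v(t)}$.

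**Lemma 4.** *For every node $v$, $y>0$, $\theta>1$ and $N\ge1$,*

$$\mathbb P\Big[\exists t\le N:\ |Z_v(t)|>y\sqrt{T_v(t)}\Big]\le2(1+\log_\theta N)e^{-2y^2/\theta}.\tag{3}$$

*Consequently, for $\eta>0$, the following hold uniformly in $f$ and $H$.*

*(a) With the fixed clock, $O(\log n)$ given nodes are all $\eta$-accurate at all rounds $t\le n$, except with probability at most $n^{-2c\eta^2+o(1)}$.*

*(b) With the running clock, let $V_t$ be a deterministic nondecreasing family of sets of $O(\log t)$ nodes. The probability that all nodes of $V_t$ are $\eta$-accurate at round $t$, for every $t\ge t_0$, tends to $1$ as $t_0\to\infty$.*

*Proof.* By Hoeffding's lemma, $\exp(\pm\lambda Z_v(t)-\lambda^2T_v(t)/8)$ is a supermartingale. Apply the maximal inequality with $\lambda=4y\theta^{-j/2-1}$. A violation with $\theta^j\le T_v(t)<\theta^{j+1}$ then has probability at most $2e^{-2y^2/\theta}$. Summing over $j$ gives (3).

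For (a), take $y^2=\eta^2c\log n$ and $\theta$ arbitrarily close to $1$. For (b), take $\theta=2$. A violation during the rounds $2^i\le t<2^{i+1}$ has probability $O(i^22^{-c\eta^2i})$, which is summable. ∎

We also need a *schedule* $t_0\le t_1\le\cdots$, depending on a number $\varepsilon>0$, such that

$$\varepsilon^2L_{t_0}\ge4,\qquad \varepsilon^2L_{t_{m+1}}\ge t_m.\tag{4}$$

With the running clock, we take any sufficiently large $t_0$ and choose each later term minimal. With the fixed clock, we take all $t_m=1$ and assume that $n$ is large.

By (4), $2/\sqrt{L_t}\le\varepsilon$ for $t\ge t_0$. Moreover, for $t\ge t_{m+1}$, a node with at most $t_m$ visits is $(\mu,\varepsilon)$-safe for every $\mu\le1$.

We can now prove optimism. Fix $k\in\{0,1,2,3\}$ and $0<\eta<\eta_k$. By continuity there is $\varepsilon>0$ such that the increasing sequence

$$a_0=\eta+\varepsilon,\qquad a_{m+1}=F(a_m)+\varepsilon$$

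has $a_k\le1$. Take a schedule for this $\varepsilon$. Write $\bar t=t$ for the running clock and $\bar t=n$ for the fixed clock, and let

$$D_t=\min\Big\{H,\ k+1+\Big\lceil\frac{\log(1+\nu_1\bar t)}{\log(1/\rho)}\Big\rceil\Big\}.$$

Then $D_t=O(\log\bar t)$ uniformly in $H$, and $\delta_{D_t-k}\le1/\bar t$ whenever $D_t<H$.

**Lemma 5.** *Let $H\ge k+1$ and $\mu\le1+\delta_H$. Let $v_0,v_1,\dots$ be a path from the root, and let $w_h$ be the sibling of $v_h$. Suppose that:*

1. *for $k+1\le h<H$, every action played in a round through $v_h$ has $f\ge\mu-\delta_{h-k}$;*
2. *if $H<\infty$, every action played at $v_H$ has $f\ge\mu-\delta_H$;*
3. *at every round $t\ge t_0$, the nodes $v_h,w_h$ with $1\le h\le D_t$ are $\eta$-accurate.*

*Then in every round $t\ge t_k$, each node $v$ other than the root on the selected path has $u_v(t)\ge\mu$.*

*Proof.* Let $\mu_{h,m}=\mu-\delta_{h+m-k}$. We prove the following by induction on $m=0,\dots,k$. For all $t\ge t_m$ and $k+1-m\le h\le D_t$,

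$$v_h\text{ is }(\mu_{h,m},a_m)\text{-safe at round }t,\tag{5}$$

and, if $v_h$ has been visited,

$$b_{v_h}(t)\ge\mu_{h,m}+\delta_h+(1-a_m)\sqrt{L_t/T_{v_h}(t)}.\tag{6}$$

All the levels $\mu_{h,m}$ that occur are at most $\mu-\delta_H\le1$.

*First step.* Consider $h=D=D_t$. If $D=H$, then $v_D$ is $(\mu-\delta_H,a_0)$-safe by hypotheses 2 and 3, and $b_{v_D}=u_{v_D}$.

If $D<H$, the actions played through $v_D$ have $f\ge\mu-1/\bar t$. Since $T_{v_D}(t)\le\bar t$, its shortfall from $\mu$ is at most $1+\eta\sqrt{L_tT_{v_D}}$. So $v_D$ is $(\mu,a_0)$-safe, and $b_{v_D}\ge I_{v_D}$ by Lemma 2.

In both cases (5) holds at $h=D$ for every $m$. If $v_D$ has been visited, we also have

$$b_{v_D}(t)\ge\mu+(1-a_0)\sqrt{L_t/T_{v_D}(t)}.\tag{7}$$

For $m=0$ and $h<D$, (5) follows from hypotheses 1 and 3.

*Second step.* We show that (5) implies (6) for the same $m$. By the definition of the $b$-values,

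$$b_{v_h}\ge\min\{u_{v_h},\dots,u_{v_{D-1}},b_{v_D}\}.$$

For a visited $v_i$ with $h\le i<D$, (5) and $T_{v_i}\le T_{v_h}$ give

$$u_{v_i}\ge\mu_{i,m}+\delta_i+(1-a_m)\sqrt{L_t/T_{v_h}}.$$

The quantity $\mu_{i,m}+\delta_i=\mu-(\rho^{m-k}-1)\delta_i$ is nondecreasing in $i$ and at most $\mu$. Together with (7), this proves (6).

*Third step.* Assume (5) and (6) for some $m<k$. Let $t\ge t_{m+1}$ and $k-m\le h<D_t$. Put $v=v_{h+1}$, $w=w_{h+1}$ and $\mu'=\mu_{h+1,m}=\mu_{h,m+1}$. The node $v$ is $(\mu',a_m)$-safe at round $t$. We check that one of the cases of Lemma 3 applies.

If $T_w(t)\le t_m$, case (i) holds by (4). Otherwise the last round $s<t$ through $w$ has $s\ge T_w(t)>t_m$ and $T_w(s)\ge1$. By (2), also $T_v(s)\ge1$. There are two possibilities.

- If $h+1\le D_s$, then (2) and (6) at round $s$ give case (ii).
- If $h+1>D_s$, then $D_s<H$ and $w$ descends from $v_{D_s}$. All actions played through $w$ thus have $f\ge\mu-1/s$. Since $T_w(t)\le s$ and $w$ is $\eta$-accurate at round $t$, it is $(\mu,a_0)$-safe. This gives case (i).

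Lemma 3 now yields (5) for $m+1$, which completes the induction.

*Fourth step.* With $m=k$ and $h=1$, (6) gives $b_{v_1}(t)\ge\mu$. The selected child of the root therefore has $b$-value at least $\mu$. The $b$-values do not decrease along the selected path, and $u_v\ge b_v$. ∎

### A.2 Proof of the theorems

**Proof of Theorem 1 and Theorem 4(a).** Let $\nu_1$ be wrong by at most $k$ levels, with $1\le k\le3$. If $H\le k$, then $R_n\le n=O(B_n)$. So assume $H\ge k+1$.

*First step.* Apply Lemma 5 to the path of $x^*$, with $\mu=f^*-\nu\rho^H$. Its first two hypotheses follow from Assumption 1, because $\nu\rho^h\le\delta_{h-k}$. Let $\mathcal E$ be the event that the third holds.

*Second step.* We split the rounds as in [6,19]. Let $h^*$ be the largest integer $h\le H-1$ with $\rho^{-h}\le(n/\log n)^{1/(d+2)}$. For large $n$ we have $h^*\ge1$. Let $\mathcal J_h$ be the set of children of nodes in $\mathcal I_{h-1}$ that are not in $\mathcal I_h$, and put

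$$\mathcal W=\mathcal I_{h^*}\cup\mathcal J_1\cup\dots\cup\mathcal J_{h^*}.$$

Every round either passes through $\mathcal W$ or ends at a node of some $\mathcal I_h$ with $h<h^*$. There are $O(h^*\rho^{-dh^*})$ rounds of the second kind.

Let $\mathcal U_n$ be the event that $|Z_v(t)|\le\sqrt{L_nT_v(t)}$ for all $v\in\mathcal W$ and $t\le n$. We have $|\mathcal W|=O(n)$ and $c\ge2$. By (3) with $\theta=4/3$, the event $\mathcal U_n$ fails with probability $O(n^{-2}\log n)$.

*Third step.* Work on $\mathcal E\cap\mathcal U_n$. Let $v\in\mathcal W$ have depth $h$, and let $s\le n$ be the last round through $v$. The rounds before $t_k$ cost at most $t_k$ in total, so assume $s\ge t_k$.

Let $m=T_v(s)$, and let $r_v$ be the pseudo-regret of the first $m$ rounds through $v$. From $u_v(s)\ge\mu$, $\nu_1\le\nu$ and $h<H$, we get

$$r_v\le(1+\rho)\nu\rho^hm+2\sqrt{L_nm}.\tag{8}$$

If $v\in\mathcal J_h$, then also $r_v\ge2\nu\rho^hm$. Hence $m=O(\rho^{-2h}L_n)$ and $r_v+1=O(\rho^{-h}L_n)$. As $|\mathcal J_h|\le2|\mathcal I_{h-1}|$, the sets $\mathcal J_h$ contribute $O(\rho^{-(d+1)h^*}L_n)$ in total.

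By (8) and the Cauchy–Schwarz inequality, $\mathcal I_{h^*}$ contributes at most

$$2\nu\rho^{h^*}n+2\sqrt{nL_n|\mathcal I_{h^*}|}+|\mathcal I_{h^*}|=O\big(n\rho^{h^*}+\rho^{-(d+1)h^*}L_n\big).$$

By the choice of $h^*$, we conclude that $R_n\le t_k+O(B_n)$.

*Fourth step.* By Lemma 4, $\mathbb P[\mathcal E]\ge1-\beta/2$ once $t_0$ is large (running clock) or $n$ is large (fixed clock). This holds uniformly in $H$, and $t_k\le B_n$ for large $n$. The first claim of Theorem 1 follows.

With the running clock, $\mathcal E$ holds almost surely for some $t_0$. By the Borel–Cantelli lemma, $\mathcal U_n$ holds for all large $n$. This gives the second claim.

With the fixed clock, the failure of $\mathcal E$ costs at most $n^{1-2c\eta^2+o(1)}$ in expectation. Since $\eta<\eta_k$ is arbitrary, Theorem 4(a) follows. ∎

**Proof of Theorem 3(a) and the upper bound in Theorem 4(c).** Apply Lemma 5 to the path of a best leaf, with $k=H-1$ and $\mu=\mu^*+\delta_H$. Its first hypothesis is empty and its second holds. Define $\mathcal E$ as above, and $\mathcal U_n$ with the leaves in place of $\mathcal W$.

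On $\mathcal E\cap\mathcal U_n$, a round $t\ge t_k$ that ends at a visited leaf $v$ has

$$\mu^*\le I_v(t)\le\mu_v+2\sqrt{L_n/T_v(t)}.$$

Therefore $\bar R_n\le t_k+2^{H+1}+\sum_{\mu_v<\mu^*}4L_n/(\mu^*-\mu_v)$. The probabilities are bounded as in the fourth step above. Small $n$ are covered by enlarging $n_0$. ∎

## B Proof of the Lower Bounds

### B.1 Auxiliary results

We build a problem on which Lemma 3 is tight at every level. The design uses the familiar fact that the visit counts of UCB nearly equalize the indices of the arms (see, e.g., [13]).

Fix $k\in\{1,2,3,4\}$ and $a_0\ge0$ with $\eta_k<a_0<\eta_{k-1}$. In this appendix $a_j=F^j(a_0)$, so $a_0\le\dots\le a_{k-1}<1<a_k$. For $j<k$, let $z_j\in(0,1)$ attain $F(a_j)$. Define

$$\tau_0=1,\qquad \omega_j=z_j^2\tau_j,\qquad \tau_{j+1}=\tau_j+\omega_j,\qquad \lambda_j=\frac{1-a_j}{\sqrt{\tau_j}}.$$

Put $\Delta_j=\omega_j^{-1/2}-\lambda_j$ for $j<k$, and $\Delta_k=-\lambda_k/2$. All $\Delta_j$ are positive, and $\lambda_k+\Delta_k<0$. By (1),

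$$a_j\sqrt{\tau_j}+\Delta_j\omega_j=a_{j+1}\sqrt{\tau_{j+1}}\qquad(j<k).\tag{9}$$

Choose a node $p_k$ of depth $h_0\ge1$ and a descending path $p_k,p_{k-1},\dots,p_0$. Let $q_j$ be the sibling of $p_j$. For $\sigma>0$, define

$$g_a(x)=\frac12-\sigma\cdot\begin{cases}a&x\in\mathcal X_{p_0},\\ \Delta_j&x\in\mathcal X_{q_j},\ j<k,\\ \Delta_k&x\notin\mathcal X_{p_k}.\end{cases}$$

**Lemma 6.** *There is $\varepsilon>0$, depending only on $k$ and $a_0$, such that for all $\beta>0$ and $c$ there are $\sigma_0>0$ and $n_0$ with the following property. Suppose that*

$$\sigma\le\sigma_0,\qquad \delta_{h_0}\le\varepsilon\sigma,\qquad \sup|f-g_{a_0}|\le\varepsilon\sigma,\qquad H\ge h_0+k,\qquad n\ge n_0.$$

*Then, with probability at least $1-\beta$, at most $N=\lfloor L_n/\sigma^2\rfloor+h_0+k+1$ of the first $n$ actions lie in $\mathcal X_{p_0}$.*

*Proof.* Constants in $O(\varepsilon)$ depend only on $k$ and $a_0$, and $\varepsilon$ is small in terms of them. By Lemma 4, we can choose a schedule (4) and $n_0$ so that, with probability at least $1-\beta$, the nodes $p_0,q_0,\dots,q_k$ are $\varepsilon$-accurate at all rounds $t\ge t_0$. We work on this event. Choose $\sigma_0\le\varepsilon$ with $\sigma_0^2t_k\le\varepsilon$.

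Define the *mass* of a node by $M_v(t)=\sigma^2T_v(t)/L_t$, so that $I_v=\hat\mu_v+\sigma M_v^{-1/2}$. For $t\ge t_0$, one visit adds at most $\sigma^2$ to a mass. If $q_j$ has been visited, then

$$\big|\hat\mu_{q_j}-\tfrac12+\sigma\Delta_j\big|\le\varepsilon\sigma\big(1+M_{q_j}^{-1/2}\big).\tag{10}$$

The same holds for $p_0$, with $a_0$ in place of $\Delta_j$.

Suppose that some round $t\le n$ passes through $p_0$ with $T_{p_0}(t)\ge L_t/\sigma^2$. Let $t^*$ be the first such round. Round $1$ ends at the root, so $t^*\ge2$ and $L_{t^*}\ge1$. Hence $t^*>\sigma^{-2}\ge t_k$. We derive a contradiction.

*First step.* We bound the masses from above. We show by induction on $j<k$ that, for $t_j\le t\le t^*$,

$$M_{p_j}\le\tau_j+O(\varepsilon),\qquad p_j\text{ is }\big(\tfrac12,a_j+O(\varepsilon)\big)\text{-safe},\qquad M_{q_j}\le\omega_j+O(\varepsilon).\tag{11}$$

For $j=0$, the first claim follows from the choice of $t^*$. The second then follows from (10) for $p_0$.

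Assume the first two claims for $j$. Let a round $s\in[t_j,t^*]$ pass through $q_j$, with $T_{q_j}(s)\ge1$. By (2), $p_j$ has been visited and $I_{q_j}(s)\ge I_{p_j}(s)-\varepsilon\sigma$. Since $M_{p_j}(s)$ is bounded, this gives

$$I_{q_j}(s)\ge\tfrac12+(1-a')\,\sigma M_{p_j}(s)^{-1/2}\ge\tfrac12+\sigma\big(\lambda_j-O(\varepsilon)\big).\tag{12}$$

Here $a'=a_j+O(\varepsilon)$ is a constant in $[\varepsilon,1]$, which we take at least as large as the safety coefficient in (11). Comparing (12) with (10), and using $\lambda_j+\Delta_j=\omega_j^{-1/2}$, we get $M_{q_j}(s)\le\omega_j+O(\varepsilon)$.

Now let $t_j\le t\le t^*$. If $T_{q_j}(t)\le t_j$, then $M_{q_j}(t)\le\varepsilon$. Otherwise the last round $s<t$ through $q_j$ is of the kind just considered, and $M_{q_j}(t)\le M_{q_j}(s)+\sigma^2$. This proves the third claim for $j$.

Adding the masses gives the first claim for $j+1$. For $t\ge t_{j+1}$, Lemma 3 with $a=a'$ gives the second. Indeed, its case (i) holds by (4) if $T_{q_j}(t)\le t_j$, and its case (ii) holds by (12) otherwise.

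*Second step.* We show that these bounds are attained at round $t^*$. We claim that, at this round, for $j=0,\dots,k$,

$$M_{p_j}=\tau_j+O(\varepsilon),\qquad \hat\mu_{p_j}=\tfrac12-\sigma\big(a_j/\sqrt{\tau_j}+O(\varepsilon)\big).\tag{13}$$

For $j=0$ this follows from the choice of $t^*$ and from (10) for $p_0$.

Assume (13) for $j$. Then $I_{p_j}=\frac12+\sigma(\lambda_j+O(\varepsilon))$. Round $t^*$ passes through $p_j$, so (2) gives $I_{q_j}\le I_{p_j}+\varepsilon\sigma$. In particular $q_j$ has been visited, and (10) yields

$$(1-\varepsilon)M_{q_j}^{-1/2}\le\lambda_j+\Delta_j+O(\varepsilon).\tag{14}$$

If $j<k$, then (11) and (14) give $M_{q_j}=\omega_j+O(\varepsilon)$. By (10), $\hat\mu_{q_j}=\frac12-\sigma(\Delta_j+O(\varepsilon))$. We now pool $p_j$, $q_j$ and the single round that ended at $p_{j+1}$, whose mass is at most $\sigma^2\le\varepsilon\sigma$. By (9), this gives (13) for $j+1$.

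*Third step.* For $j=k$, the left side of (14) is positive. The right side is negative for small $\varepsilon$, which is a contradiction.

So $t^*$ does not exist, and at most $L_n/\sigma^2+1$ rounds pass through $p_0$. Any other action in $\mathcal X_{p_0}$ comes from a round that ends at one of the $h_0+k$ ancestors of $p_0$. ∎

### B.2 Proof of the theorems

We first describe the problems used for $\nu_1>0$. Set $\sigma=\delta_{h_0}/\varepsilon$, which is as small as we wish when $h_0$ is large. Fix $x^*\in\mathcal X_{p_0}$. Let $h(x)\le\infty$ be the largest depth at which $x$ and $x^*$ share a cell. We use Bernoulli rewards with mean

$$f=g_0-\psi,\qquad \psi(x)=\nu_1\rho^{\max\{h_0,h(x)\}}\le\varepsilon\sigma.\tag{15}$$

Then $f^*=f(x^*)=\frac12$.

On the cell of depth $h$ containing $x^*$, we have $\psi\le\delta_h$. On that cell, $\frac12-g_0$ vanishes if $h\ge h_0+k$, and is at most $\sigma\max_j\Delta_j$ otherwise. So Assumption 1 holds with

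$$\nu=\Big(1+\frac{\max_j\Delta_j}{\varepsilon}\Big)\rho^{-(k-1)}\nu_1.\tag{16}$$

Since $\psi(x)\ge\nu_1\rho^{h_0+h(x)}$, every $2\nu\rho^h$-optimal action has $h(x)\ge h-O(1)$. These actions lie in a bounded number of cells of depth $h$, so Assumption 2 holds with $d=0$.

Let $\mathcal A$ be the event that at most $N$ of the first $n$ actions lie in $\mathcal X_{p_0}$. On $\mathcal A$,

$$R_n\ge(n-N)\,\sigma\min_j\Delta_j.\tag{17}$$

**Proof of Theorem 2 and Theorem 3(b).** Take $k=4$ and $a_0=0$, as Lemma 1 permits. The factor in parentheses in (16) is then an absolute constant. Theorem 2 follows from Lemma 6 and (17).

For Theorem 3(b), take instead $h_0=H-4$ and $f=g_0$, with a fixed $\sigma\le\sigma_0$ small enough that $g_0\ge0$. Lemma 6 applies when $\nu_1\rho^{H-4}\le\varepsilon\sigma$. Here $\bar R_n=R_n$, and (17) still holds. ∎

**Proof of the lower bounds in Theorem 4.** We use a change of measure as in [14]. Take $a_0$ slightly above $\eta_k$. Let $\mathbb P$ be the law of the interaction under (15), and $\mathbb P'$ its law under $g_{a_0}-\psi$. Lemma 6 gives $\mathbb P'[\mathcal A]\ge1-\beta$.

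Stop the interaction after round $n$, or earlier if $N+1$ actions have fallen in $\mathcal X_{p_0}$. The stopped history determines $\mathcal A$. The two problems differ only on $\mathcal X_{p_0}$, where their means are $\frac12-O(\sigma)$ and differ by $\sigma a_0$. By the chain rule, the stopped laws satisfy

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le(N+1)\cdot2\sigma^2a_0^2\big(1+O(\sigma^2)\big)=2ca_0^2\big(1+O(\sigma^2)\big)\log n+O(1).$$

By data processing, the left side is at least $(1-\beta)\log(1/\mathbb P[\mathcal A])-\log2$.

Choose $a_0$ close to $\eta_k$. This fixes $\varepsilon$, and hence the constant $C_\gamma$ in (16). Then choose $\beta$ and $\sigma$ small. We obtain $\mathbb P[\mathcal A]\ge n^{-2c\eta_k^2-\gamma/2}$ for large $n$. Since $R_n\ge0$, (17) proves part (b).

For part (c), repeat the argument with $h_0=1$, $\psi=0$, a fixed small $\sigma$, and $\nu_1\rho\le\varepsilon\sigma$. ∎

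**Proof of Proposition 1.** Let $p,q$ be the children of the root, and $v,w$ the children of $p$. The rewards are Bernoulli$(0.9)$ on $\mathcal X_v$, equal to $\frac12$ on $\mathcal X_w$, and Bernoulli$(0.8)$ on $\mathcal X_q$. Assumption 1 holds with $\nu=0.4/\rho$. For large $n$, set

$$m=\lceil200c\log\log n\rceil,\qquad t'=\lfloor e^{m/(100c)}\rfloor\ge\log^2n-1,\qquad t''=\lceil e^{10m/c}\rceil=(\log n)^{O(1)}.$$

Draw in advance one reward sequence for the actions in $\mathcal X_v$ and another for the rounds through $q$. Consider the event that:

- the first sequence begins with $50m+3$ zeros;
- the second begins with $m$ zeros, and its first $i$ terms average at least $0.7$ for every $i\ge10m$.

Given the zeros, the last condition has probability tending to $1$ by the strong law of large numbers, because $0.9\cdot0.8>0.7$. The event thus has probability $(\log n)^{-O(1)}$. We work on it.

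While $v$ has returned only zeros, (2) shows that a round $t$ through $v$ requires $\sqrt{L_t/T_v(t)}\ge0.45$, and hence $T_v(t)\le5L_t$. For $t<t''$ we have $L_t\le10m$. At most two further actions in $\mathcal X_v$ come from rounds ending at the root or at $p$. So every action in $\mathcal X_v$ before round $t''$ returns zero.

Consequently, all rewards through $p$ before round $t''$ are $0$ or $\frac12$. At a round $2\le t<t''$, at most $5L_t+2\le7L_t$ of the past ones are zero. With $y=\sqrt{L_t/T_p(t)}$,

$$I_p(t)\ge\max\big\{y,\ \tfrac12-\tfrac72y^2\big\}\ge\tfrac14.$$

If $t\le t'$ and $T_q(t)=m$, then $I_q(t)+\delta_1\le0.15$. By (2), $q$ receives at most $m$ of the first $t'$ rounds. It follows that $T_p(t'')\ge t'-m-1\ge100L_n$.

For $t''\le t\le n$ we have $I_q(t)\ge0.7$, since either $T_q(t)\ge10m$ or the radius of $q$ is at least $1$. As long as $p$ is not selected again, $I_p(t)+\delta_1\le0.65$. By (2), all these rounds pass through $q$. Hence $R_n\ge0.1(n-t'')$ on our event, which proves the proposition. ∎
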